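# A Dichotomy for Compiling Queries to FBDDs and Applications to Exact Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which unions of conjunctive queries, and more generally which Boolean combinations of conjunctive queries, compile efficiently into the representations produced by DPLL-based model counters. For each such query, either FBDDs for all of its lineages can be built in polynomial time or, over a domain of size $n$, FBDDs require size $2^{\Omega(n)}$ and decision-DNNFs require size $2^{\Omega(\sqrt n)}$. It is decidable which case holds. The result is unconditional and allows arbitrary arities, self-joins and constants. It settles the FBDD case of the query compilation problem of Jha and Suciu, for which complete classifications were known only for representations with a fixed order or tree of variables. We also prove a decidable dichotomy between polynomial and exponential DNNF size for the duals of unions of conjunctive queries.

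## 1 Introduction

Evaluating a query over a probabilistic database is an instance of weighted model counting. Each tuple is an independent Boolean variable, and the query becomes a Boolean function of these variables, called its *lineage*. One can therefore hand the lineage to a general-purpose model counter. The trace of a DPLL search with caching is a *Free Binary Decision Diagram (FBDD)*, and with component decomposition it is a *decision-DNNF* [Huang and Darwiche, 2007]. The sizes of these representations bound the running time of such counters from below, whatever heuristics they use.

Jha and Suciu [2013] posed the problem of deciding, given a *union of conjunctive queries (UCQ)* and a target representation, whether the lineages of the query have polynomial size. They solved it for read-once formulas and for ordered diagrams (OBDDs). Beame and Liew [2015] solved it for Sentential Decision Diagrams (SDDs), showing that these handle the same UCQs as OBDDs. They also showed that FBDDs can do exponentially better: the query
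$$q_V=\exists x\exists y\ \big(R(x)S(x,y)\vee S(x,y)T(y)\vee R(x)T(y)\big)$$
has polynomial-size FBDDs but requires exponential-size SDDs.

The problem for FBDDs and decision-DNNFs has remained open. An SDD commits to one tree of variables, which yields one partition of the input for a communication argument. An FBDD can change its order in response to what it reads, as it must for $q_V$. For queries of higher arity, these changes can be nested within one another.

In this paper we solve the problem. With $n$ the domain size, we show:

(1) Every Boolean combination of conjunctive queries either has FBDDs that can be constructed in polynomial time, or requires FBDDs of size $2^{\Omega(n)}$ and decision-DNNFs of size $2^{\Omega(\sqrt n)}$ (Theorem 4.4).

(2) The dual of every UCQ, which is a positive universal query, either has polynomial-size nondeterministic FBDDs or requires general DNNFs of size $2^{\Omega(n)}$ (Theorem 5.3).

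(3) In both cases an algorithm decides, from the query alone, which alternative holds.

The criterion behind (1) describes when an FBDD can forget what it has read. We call a set of tuples *neutral* if adding a disjoint copy of it to a database never changes the answer. We call a block of tuples, such as a row of a relation, *closed* if any neutral content of the block can be forgotten once the block has been read. An FBDD can scan closed blocks one at a time until it finds something that is not neutral, and each such discovery simplifies the query. Reading a single block is a problem of the same kind with smaller arity.

The main work is to show that no other strategy helps. We stop an arbitrary FBDD when it has read a small constant fraction of some relation. Near a typical tuple that has been read, the set of tuples read determines a block. If this block is not closed, the FBDD has something to remember. If it is closed, the FBDD must have dealt with the problem of smaller arity. We build one input containing traps for both possibilities that together catch every node at which the FBDD could have been stopped.

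**Related work:** The closest results are those of Beame, Li, Roy and Suciu. They proved exponential decision-DNNF lower bounds for non-hierarchical UCQs [Beame et al., 2013]. They then proved a dichotomy like (1) for one family of queries, the Boolean combinations of the links of the chain
$$R(x)S_1(x,y),\quad S_1(x,y)S_2(x,y),\quad\ldots,\quad S_\ell(x,y)T(y)$$
and of non-emptiness tests for its relations [Beame et al., 2014]. Theorem 4.4 extends this to all Boolean combinations of conjunctive queries, with the same asymptotic bounds. Our upper bound generalizes the FBDD for $q_V$ of Jha and Suciu [2013].

Bova and Szeider [2017] extended the SDD classification to queries with inequalities. Dalvi and Suciu [2012] classified UCQs by the complexity of computing their probability, and the recursion in Section 5 parallels their use of conjunctive normal forms and separator variables. Meng et al. [2026] gave a two-variable sentence that requires exponential-size DNNFs. Mengel and Vinall-Smeeth [2026] proved exponential lower bounds on deterministic DNNFs for non-hierarchical conjunctive queries without self-joins. They choose one matching that crosses all the partitions in a small rectangle cover, and Lemma 4.1 is a covering argument in the same spirit.

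**Roadmap:** Section 2 gives definitions. Section 3 states the criterion and constructs the FBDDs. Section 4 proves the matching lower bound. Section 5 treats DNNFs for dual queries.

## 2 Background and Definitions

**Definition 2.1.** An *FBDD* is a rooted directed acyclic graph whose internal nodes query Boolean variables, with one out-edge per answer, whose sinks are labeled by outputs, and in which no path queries a variable twice. An *OR-FBDD* may also branch nondeterministically. A *DNNF* is a circuit of $\wedge$ and $\vee$ gates over literals in which the inputs of each $\wedge$ gate mention disjoint sets of variables. A *decision-DNNF* is an FBDD that may also contain such $\wedge$ gates.

An OR-FBDD converts to a DNNF of linear size. We identify an assignment with its set of true variables. A *balanced rectangle* on variables $V$ is a family $\{P\cup Q: P\in\mathcal P,\ Q\in\mathcal Q\}$, where $\mathcal P\subseteq 2^X$, $\mathcal Q\subseteq 2^{V\setminus X}$ and $|V|/3\le|X|\le 2|V|/3$. We use two published results.

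**Theorem 2.2** [Beame et al., 2013]. *A decision-DNNF with $s$ nodes has an equivalent FBDD with at most $s2^{\log^2 s}$ nodes.*

**Theorem 2.3** [Bova et al., 2016]. *The models of a DNNF of size $s$ on variables $V$, with $|V|\ge2$, are the union of $(s|V|)^{O(1)}$ balanced rectangles, possibly with different sets $X$.*

We consider Boolean combinations $q$ of Boolean conjunctive queries. Throughout, $r\ge1$ bounds the arity of the relations of $q$, and $k$ bounds the number of atoms in each of its conjunctive queries. *Elements* are positive integers, a *tuple* is a ground atom such as $S(3,5)$, and a *world* is a finite set of tuples. A world *avoids* a set of elements if none of them occurs in it.

The lineage $\Phi_q^n$ is $q$ viewed as a Boolean function of the tuples over $[n]$. After renaming, the lineage on any database with at most $n$ elements, including the constants of $q$, is a restriction of $\Phi^n_q$. It therefore suffices to study $\Phi^n_q$.

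Our recursion will turn elements into constants, so we need a class of functions that allows this.

**Definition 2.4.** Let $C$ be a finite set of elements, called *constants*.

- $\mathrm{el}(D)$ is the set of elements outside $C$ that occur in $D$. The *rank* of a tuple $t$ is $|\mathrm{el}(t)|$.
- A *copy* of an object is its image under a permutation of the elements that fixes $C$ pointwise. The copies of a tuple form its *$C$-orbit*. There are finitely many $C$-orbits.
- The *sum* $D\oplus A$ is the union of $D$ with a copy of $A$ that avoids $\mathrm{el}(D)$.
- We write $P\to D$ if some map on elements fixes $C$ and sends each tuple of $P$ to a tuple of $D$ in the same $C$-orbit.
- A *pattern* is a nonempty world of at most $k$ tuples that are connected through shared elements outside $C$. Up to copies, there are finitely many patterns.
- The *type* $\mathrm{tp}(D)$ is the set of patterns $c$ with $c\to D$. A *$C$-query* is a function $F$ on worlds, not necessarily Boolean, such that $F(D)$ depends only on $\mathrm{tp}(D)$.

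For a world $A$ and a union $O$ of $C$-orbits, put $F^A(D)=F(D\oplus A)$ and $F_{-O}(D)=F(D\setminus O)$.

**Proposition 2.5.**

*(a) If $C$ contains the constants of $q$, then $q$ is a $C$-query. Every $C$-query is a $C'$-query for each finite $C'\supseteq C$.*

*(b) $\mathrm{tp}(D\oplus A)=\mathrm{tp}(D)\cup\mathrm{tp}(A)$. In particular, if $A\to D$ then $F^A(D)=F(D)$.*

*(c) If $F$ is a $C$-query, then so are $F^A$ and $F_{-O}$.*

*Proof.* A world maps to $D$ iff each of its connected parts does. Hence two worlds have the same type iff every set of at most $k$ tuples from either one maps to the other. Part (a) follows, since these maps preserve conjunctive queries with constants in $C$, and a map allowed for $C'$ is allowed for $C$. For (b), the image of a pattern is connected and so lies in one summand. Part (c) follows from (b) and the fact that $\mathrm{tp}(D\setminus O)$ consists of the patterns in $\mathrm{tp}(D)$ that are disjoint from $O$. ∎

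**Definition 2.6.** A world $N$ is *neutral* for a $C$-query $F$ if $F^N=F$. A pattern that is not neutral is *active*. We set $\nu_F(D)=0$ if $D$ is neutral and $\nu_F(D)=1$ otherwise.

**Proposition 2.7.**

*(a) A world is neutral iff its type contains no active pattern. Thus $\nu_F$ is a monotone $C$-query, and subsets and sums of neutral worlds are neutral.*

*(b) If $c$ is active, then $F^c$ has fewer active patterns than $F$.*

*Proof.* If $N$ is neutral and $c\to N$, then $F^c=(F^N)^c=F^N=F$. Conversely, $N$ has the same type as the sum of the patterns in its type, so $N$ is neutral if they all are. For (b), both $c$ and every pattern neutral for $F$ are neutral for $F^c$. ∎

## 3 FBDDs and Closed Blocks

In this section we define the easy queries and compile them. Since an FBDD may abandon a block partway through, we work with a more general problem: read a prescribed set of tuples while keeping track of $F$, with permission to stop once a certain event has occurred.

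### 3.1 Easy and Hard Tasks

**Definition 3.1.** A *task* $\mathcal T=(C,F,Y)$ consists of a $C$-query $F$ and a union $Y$ of $C$-orbits. Some values of $F$ may be designated as *stopping*, subject to the condition that if $F(D)$ is stopping then so is $F(D')$ for all $D'\supseteq D$. The *rank* of $\mathcal T$ is the largest rank of a tuple in $Y$, or 0 if $Y$ is empty.

We write $\mathcal T^c=(C,F^c,Y)$ and $\mathcal T-O=(C,F_{-O},Y\setminus O)$, with the same stopping values as $\mathcal T$. The task $\mathcal T_q$ has the constants of $q$ as $C$, $F=q$, all tuples as $Y$, and no stopping values.

**Definition 3.2.** A *block* of $\mathcal T$ is a pair $(Z,B)$, where $Z$ is a set of at most $r$ elements outside $C$, $B\subseteq Y$ is a nonempty union of $(C\cup Z)$-orbits, and every tuple of positive rank in $B$ contains an element of $Z$. The block is *closed* if
$$F(P\cup Q)=F(Q)\quad\text{for every neutral }P\subseteq B\text{ and every world }Q\text{ disjoint from }B.$$
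Its *inner task* is $\mathcal T[Z,B]=(C\cup Z,\ (F,\nu_F),\ B)$, in which a value is stopping iff its second coordinate is 1. We let $O(B)$ be the union of the $C$-orbits that meet $B$.

Here ranks, neutrality and $\nu_F$ are taken with respect to $C$. If $\mathcal T$ has positive rank, then each inner task has smaller rank, because the elements of $Z$ have become constants.

**Definition 3.3.** A task $\mathcal T$ is *easy* if it has rank 0, or $F(\emptyset)$ is stopping, or both of the following hold:

1. $\mathcal T^c$ is easy for every active pattern $c\subseteq Y$.
2. There is a closed block $(Z,B)$ for which $\mathcal T[Z,B]$ and $\mathcal T-O(B)$ are both easy.

Otherwise $\mathcal T$ is *hard*.

Order tasks lexicographically by rank, number of $C$-orbits in $Y$, and number of active patterns. Every task mentioned in conditions 1 and 2 precedes $\mathcal T$, so the definition is well founded. All inductions on tasks use this order.

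For example, $\{R(a)\}$ is not neutral for $q_V$, so this single tuple forms a closed block. Removing its orbit leaves the query $\exists x\exists y\,S(x,y)T(y)$, for which a column of $S$ together with its $T$-tuple is a closed block. Adding a disjoint $R$-tuple instead gives $\exists x\exists y\,R(x)S(x,y)\vee\exists y\,T(y)$, for which a row of $S$ together with its $R$-tuple is a closed block.

**Proposition 3.4.** *It is decidable whether a task is easy.*

*Proof.* Each type is realized by the sum of its patterns, so a $C$-query is a finite table. The tables of all derived tasks can be computed from it. There are finitely many blocks up to copies.

It remains to test closedness. Suppose $(P,Q)$ violates it. Keep one image of each pattern of $\mathrm{tp}(P\cup Q)$, and one image in $Q$ of each pattern of $\mathrm{tp}(Q)$, and delete all other tuples. Both types are unchanged, and what remains of $P$ is neutral. So it suffices to test pairs up to a computable size. ∎

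### 3.2 Compiling Easy Tasks

In this subsection all tuples are over $[n]\supseteq C$. A path in a decision diagram *sees* the set of tuples at which it takes the 1-edge.

**Definition 3.5.** A *program* for $\mathcal T$ is a decision diagram with unlabeled sinks that queries only tuples of $Y$ and satisfies the following at each node $u$.

- All paths from the root to $u$ query the same set $X_u$, each tuple once.
- If two such paths see $P$ and $P'$, then $F(P\cup W)=F(P'\cup W)$ for all $W$ disjoint from $X_u$.
- If $u$ is a sink and a path to it sees $P$, then $X_u=Y$ or $F(P)$ is stopping.

Labeling the sinks of a program for $\mathcal T_q$ gives an FBDD for $\Phi^n_q$.

We *restrict* a program by an assignment to a set $S$ by bypassing the nodes that query $S$. Let $P_S$ be the set of tuples assigned 1. If two remaining paths to $u$ see $P$ and $P'$, then $F(P_S\cup P\cup W)=F(P_S\cup P'\cup W)$ for all $W$ disjoint from $S\cup X_u$. At a sink, either $Y\subseteq S\cup X_u$ or $F(P_S\cup P)$ is stopping.

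**Theorem 3.6.** *For each easy task, a program can be constructed in time polynomial in $n$.*

*Proof.* We use induction on $\mathcal T$. If the rank is 0 or $n<|C|+2r$, a complete decision tree has constant size. If $F(\emptyset)$ is stopping, one sink suffices.

Otherwise take the block $(Z,B)$ from condition 2. Let $(Z_1,B_1),\ldots,(Z_m,B_m)$ be its copies with $Z_i\subseteq[n]$, so that $m\le n^r$. Put $S_i=B_1\cup\cdots\cup B_i$. Then $S_m=O(B)$. We build nodes $u_0,\ldots,u_m$, with root $u_0$ and $X_{u_i}=S_i$, such that whenever a path to $u_i$ sees $P_0$,
$$F(P_0\cup W)=F(W)\quad\text{for all }W\text{ disjoint from }S_i.\tag{1}$$

At $u_{i-1}$, attach a program for $\mathcal T[Z_i,B_i]$, restricted by setting $S_{i-1}$ to 0. By (1), the tuples seen before $u_{i-1}$ have no effect on $F$, so the new nodes satisfy the first two conditions of Definition 3.5. Consider a sink of the attached program, and let $P$ be the set seen by a path from $u_{i-1}$ to it. The value $\nu_F(P)$ does not depend on the path.

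If $\nu_F(P)=0$, then all of $B_i$ has been queried. For $W$ disjoint from $S_i$, equation (1) and closedness give $F(P_0\cup P\cup W)=F(P\cup W)=F(W)$. We merge all such sinks into $u_i$.

If $\nu_F(P)=1$, fix one such $P$ and an active pattern $c\to P$. Then $c\subseteq Y$, so $\mathcal T^c$ is easy. If a path from the root to this sink sees $P_1$, then for every set $W$ of unqueried tuples,
$$F(P_1\cup W)=F(P\cup W)=F^c(P\cup W).$$
We may therefore finish with a program for $\mathcal T^c$, restricted by setting $P$ to 1 and all other tuples queried so far to 0.

Finally, at $u_m$ attach a program for $\mathcal T-O(B)$. This is correct by (1).

If $s_1$, $s_2$ and $s_3$ bound the sizes of the programs for the inner task, the tasks $\mathcal T^c$ and $\mathcal T-O(B)$, the total size is at most $n^rs_1(1+s_2)+s_3$. This is polynomial by induction, and each step takes polynomial time. ∎

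## 4 Lower Bounds for FBDDs

We now show that hard tasks require exponential size. The *density* of a set $X$ in an orbit is the fraction of the orbit's tuples over $[n]$ that belong to $X$. The letter $\pi$ denotes a uniformly random permutation of $[n]$ that fixes $C$. For each tuple $t$ over $[n]$, the probability that $\pi t\in X$ is the density of $X$ in the $C$-orbit of $t$.

### 4.1 An Adversary for Hard Tasks

We begin with a form of the greedy bound for set cover.

**Lemma 4.1.** *For all $a,\gamma,\varepsilon>0$ there is an $\eta>0$ such that the following holds for large $n$. Let $\mathcal S$ be a finite set of objects, each with an associated set of at most $a$ elements of $[n]\setminus C$. Suppose that each of at most $2^{\eta n}$ targets is hit by $\pi S$ with probability at least $\gamma$, where $S\in\mathcal S$ is uniform. Let $J\subseteq[n]\setminus C$ with $|J|\le\eta n$. Then some collection of copies hits every target, and their element sets are disjoint from each other and from $J$ and contain, together with $J$, at most $\varepsilon n$ elements.*

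*Proof.* Assume that $\varepsilon\le\gamma/(4a)$ and $n\ge2|C|$, and regard $J$ as already used. While at most $\varepsilon n$ elements are used, a random copy meets them with probability at most $2a\varepsilon\le\gamma/2$. So some copy on unused elements hits a $\gamma/2$ fraction of the remaining targets. Choose it and repeat. No target remains after $\lfloor2\eta n/\gamma\rfloor+1$ rounds. The number of elements used is at most $\eta n+a(2\eta n/\gamma+1)$, which is at most $\varepsilon n$ for small $\eta$ and large $n$. ∎

An FBDD need not finish one block before it starts another. Our induction therefore has to allow it to read only part of $Y$, and to read a few tuples outside $Y$. We retain from each node only the set that has been read and the function that remains.

**Definition 4.2.** Fix a task $(C,F,Y)$. A *label* is a pair $(X,\rho)$, where $X$ is a set of tuples over $[n]$ and $\rho$ is any function from worlds over $[n]$ to values. It *agrees with a world $D$ outside* a set $J$ of elements if
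$$\rho(W)=F((D\cap X)\cup W)$$
for every world $W$ over $[n]$ that is disjoint from $X$ and avoids $J$.

Let $\mathcal L$ be a set of labels. A *$(\delta,\eta)$-run of $\mathcal L$ on $D$ outside $J$* is a sequence of labels from $\mathcal L$, each agreeing with $D$ outside $J$, such that:

- the first set $X$ is empty, and each later one is obtained from its predecessor by adding at most one tuple;
- the last set $X$ has density at least $\delta$ in every $C$-orbit in $Y$, and density at most $\eta$ in every other $C$-orbit.

**Lemma 4.3.** *Let $\mathcal T=(C,F,Y)$ be hard and let $0<\delta\le1$. There is an $\eta>0$ such that the following holds for large $n$. For every set $\mathcal L$ of at most $2^{\eta n}$ labels and every $J\subseteq[n]\setminus C$ with $|J|\le\eta n$, there is a world $D\subseteq Y$ over $[n]$ such that $D$ avoids $J$, $F(D)$ is not stopping, and $\mathcal L$ has no $(\delta,\eta)$-run on $D$ outside $J$.*

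*Proof.* We use induction on $\mathcal T$. The statement remains true when $\eta$ is decreased, and renaming elements affects neither $\eta$ nor the threshold for $n$.

**Case 1: $\mathcal T^c$ is hard for some active pattern $c\subseteq Y$.** Let $\eta$ be half the constant for $\mathcal T^c$ and $\delta$. Replace $c$ by a copy over $[n]$ that avoids $J$, and put $J'=J\cup\mathrm{el}(c)$. Replace each label $(X,\rho)$ by $(X,\rho')$, where $\rho'(W)=\rho((c\setminus X)\cup W)$. Let $D'$ be given by induction for these labels and $J'$, and put $D=c\cup D'$. Then $F(D)=F^c(D')$ is not stopping. If $(X,\rho)$ agrees with $D$ outside $J$, then for $W$ disjoint from $X$ and avoiding $J'$,
$$\rho'(W)=F(c\cup(D'\cap X)\cup W)=F^c((D'\cap X)\cup W).$$
So a run on $D$ would give a run on $D'$.

**Case 2: $\mathcal T-O$ is hard for some nonempty union $O\subseteq Y$ of $C$-orbits.** Replace each label $(X,\rho)$ by $(X\setminus O,\rho')$, where $\rho'(W)=\rho(W\setminus O)$. Take $\eta$ and $D\subseteq Y\setminus O$ by induction. Then $F(D)=F_{-O}(D)$, and a run on $D$ for $\mathcal T$ would give one for $\mathcal T-O$.

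**Case 3: neither case applies.** By Definition 3.3, the rank is positive, $F(\emptyset)$ is not stopping, and *every closed block has a hard inner task*. It follows that $Y$ contains no tuple $t$ of rank 0, since $(\emptyset,\{t\})$ would be a closed block with an inner task of rank 0.

*Parameters.* For each $C$-orbit $o\subseteq Y$, fix a tuple $v_o\in o$ and let $Z_o=\mathrm{el}(v_o)$. There are finitely many blocks $(Z_o,B)$. For each one that is not closed, fix a *violation*: a neutral $P\subseteq B$ and a world $Q$ disjoint from $B$ such that $F(P\cup Q)\ne F(Q)$. Choose $P$ minimal for this $Q$. Then $P\neq\emptyset$ and
$$F(P'\cup Q)=F(Q)\quad\text{for all }P'\subsetneq P.\tag{2}$$
Let $A=A_1\oplus\cdots\oplus A_m$, where the worlds $A_l$ realize all types over $C$. Let $b\ge2$ bound $|A|$, the size of each $Q$ above, and the number of $(C\cup Z_o)$-orbits for each $o$.

Put $\delta_0=1$. For $j=0,\ldots,b$, choose a positive $\delta_{j+1}\le\delta_j/(2b)$ that is small enough to serve as $\eta$ in the induction hypothesis for $\delta_j$ and the inner task of every closed block. Put
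$$\delta_*=\delta_{b+1},\qquad \theta=\min(\delta,\ \delta_*/4).$$
We take $\eta\le\theta\delta_*/(2b)$, and will decrease it once more to apply Lemma 4.1.

Call a label *light* if $X$ has density at most $2\theta$ in each $C$-orbit in $Y$ and at most $\eta$ in each other $C$-orbit. Call a light label *critical* if $X$ has density at least $\theta$ in some $C$-orbit in $Y$.

*Probes and traps.* We use copies of three kinds of objects.

- A *probe* is a copy of $A$, and its element set consists of its non-constant elements. It *serves* $(X,\rho)$ if it is disjoint from $X$.
- A *block trap* is a triple $(Z,B,j)$, where $(Z,B)$ is a copy of one of the closed blocks above and $0\le j\le b$. Its element set is $Z$. It *catches* $(X,\rho)$ if $X$ has density at least $\delta_j$ in every $(C\cup Z)$-orbit in $B$ and at most $\delta_{j+1}$ in every other $(C\cup Z)$-orbit.
- A *violation trap* is a triple $(P,Q,e)$, where $(P,Q)$ is a copy of one of the fixed violations and $e\in\{0,1\}$. Its element set is $\mathrm{el}(P\cup Q)$. It *catches* $(X,\rho)$ if $P$ meets $X$, $Q$ is disjoint from $X$, and
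$$\rho((P\setminus X)\cup Q)\ne\begin{cases}F(P\cup Q)&\text{if }e=1,\\ F(Q)&\text{if }e=0.\end{cases}$$

A random probe serves a given light label with probability at least $1-2\theta b\ge1/2$.

**Claim.** *For each critical label, with probability at least $\theta\delta_*/4$ the image under $\pi$ of one of the finitely many traps built from the fixed blocks and violations catches it.*

To prove the claim, choose $o\subseteq Y$ in which $X$ has density at least $\theta$, and put $v=\pi v_o$ and $Z=\pi Z_o$. If $o'$ is a $(C\cup Z_o)$-orbit outside $Y$, the expected density of $X$ in $\pi o'$ is at most $\eta$. By Markov's inequality, with probability at least $\theta-b\eta/\delta_*\ge\theta/2$, we have $v\in X$ and $X$ has density less than $\delta_*$ in every $(C\cup Z)$-orbit outside $Y$. This event depends only on the restriction of $\pi$ to $Z_o$. Condition on any restriction for which it holds.

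There are at most $b$ orbits over $C\cup Z$, so one of the $b+1$ open intervals $(\delta_{j+1},\delta_j)$ contains none of their densities. For this $j$, let $B$ be the union of the $(C\cup Z)$-orbits in which $X$ has density at least $\delta_j$. Then $B\subseteq Y$. Also $v\in B$, since $\{v\}$ is an orbit of density 1. For large $n$, a $(C\cup Z)$-orbit whose tuples avoid $Z$ makes up at least half of its $C$-orbit, so it has density at most $4\theta<\delta_j$. Hence every tuple of $B$ contains an element of $Z$, and $(Z,B)$ is a block.

If this block is closed, then $(Z,B,j)$ catches the label. Otherwise let $(P,Q)$ be the image under $\pi$ of the corresponding fixed violation. Under our conditioning, each tuple of $P\cup Q$ is uniform in its $(C\cup Z)$-orbit. So with probability at least $\delta_j-b\delta_{j+1}\ge\delta_*/2$, the set $P$ meets $X$ and $Q$ does not. Since $F(P\cup Q)\ne F(Q)$, one of the two values of $e$ then gives a trap that catches the label. This proves the claim.

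These probability bounds do not depend on $\eta$. Apply Lemma 4.1 with $\varepsilon=\delta_*$, using one target for each light label to be served and one for each critical label to be caught. For small enough $\eta$, we obtain probes that serve all light labels of $\mathcal L$ and traps that catch all critical ones. Their element sets are disjoint from each other and from $J$, and their union $E$ satisfies $|J\cup E|\le\delta_*n$. Let $E_i$ be the element set of the $i$-th trap, and put $J_i=(J\cup E)\setminus E_i$.

*Constructing the world.* Labels for an inner task must track $\nu_F$ as well as $F$, and the probes let us recover it. For each light label $(X,\rho)$, choose a probe that serves it, and denote the summands of that probe again by $A_1,\ldots,A_m$. Set
$$\beta(W)=1\quad\text{iff}\quad\rho(W\cup A_l)\ne F(A_l)\text{ for some }l,$$
and $\beta(W)=0$ otherwise. Let $\mathcal L'$ be the set of resulting labels $(X,(\rho,\beta))$.

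We define a world $D_i$ for each trap. For a violation trap $(P,Q,e)$, let $D_i=P$ if $e=1$ and $D_i=\emptyset$ if $e=0$. For a block trap $(Z,B,j)$, apply the induction hypothesis to $\mathcal T[Z,B]$, $\mathcal L'$ and $J_i$. It gives a world $D_i\subseteq B$ with $\nu_F(D_i)=0$ on which $\mathcal L'$ has no $(\delta_j,\delta_{j+1})$-run outside $J_i$. In both cases $D_i$ is neutral for $F$ and avoids $J_i$. Put $D=\bigcup_iD_i$. Then $D\subseteq Y$ and $D$ avoids $J$.

Different worlds $D_i$ may share elements outside $E$, but they do not interact. Indeed, if $N\subseteq D_i$ and a world $V$ avoids $E_i$, then $F(N\cup V)=F(V)$. For a violation trap, this holds because $N$ is neutral and $N\cup V$ is a sum. For a block trap, it holds because $V$ is disjoint from the closed block $B$.

Since $D_{i'}$ avoids $E_i$ whenever $i'\ne i$, we can use this to delete the pieces one at a time. Thus $F(D)=F(\emptyset)$, which is not stopping. Likewise, for every $X$,
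$$F((D\cap X)\cup W)=F((D_i\cap X)\cup W)\quad\text{if }W\text{ avoids }E_{i'}\text{ for all }i'\ne i.\tag{3}$$

*There is no run.* Suppose that $\mathcal L$ has a $(\delta,\eta)$-run on $D$ outside $J$. Consider its first label $(X,\rho)$ with density at least $\theta$ in some $C$-orbit in $Y$. One exists because $\theta\le\delta$. These orbits have positive rank, so for large $n$ a single tuple changes a density by at most $\theta$. Hence this label is critical, and all earlier labels are light. Say it is caught by trap $i$.

Suppose first that this is a violation trap $(P,Q,e)$. The world $W=(P\setminus X)\cup Q$ is disjoint from $X$ and avoids $J_i$. By agreement and (3),
$$\rho(W)=F((D_i\cap X)\cup W).$$
If $e=1$, the right side is $F(P\cup Q)$. If $e=0$, it is $F(Q)$ by (2), because $P$ meets $X$. Either way, the trap does not catch the label, a contradiction.

Suppose instead that it is a block trap $(Z,B,j)$. Take any label $(X',\rho')$ of the run up to and including the critical one, together with its chosen probe and its function $\beta$. Let $W$ be disjoint from $X'$ and avoid $J_i$, and write $N=(D_i\cap X')\cup W$. By agreement and (3), $\rho'(W)=F(N)$.

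The probe is disjoint from $X'$ and avoids $J$ and the element sets of all traps. Moreover, $N$ avoids the elements of the probe. Agreement and (3) therefore also give
$$\rho'(W\cup A_l)=F(N\oplus A_l)\quad\text{for every }l.$$
The worlds $A_l$ realize all types, so $\beta(W)=\nu_F(N)$. Thus the corresponding label of $\mathcal L'$ agrees with $D_i$ outside $J_i$ for the inner task. Since the trap catches the last of these labels, they form a $(\delta_j,\delta_{j+1})$-run on $D_i$ outside $J_i$. This contradicts the choice of $D_i$. ∎

### 4.2 The Dichotomy for Query Lineages

**Theorem 4.4.** *Let $q$ be any Boolean combination of conjunctive queries.*

*(a) If $\mathcal T_q$ is easy, then an FBDD for the lineage of $q$ on any database can be constructed in polynomial time.*

*(b) If $\mathcal T_q$ is hard, then every FBDD for $\Phi_q^n$ has size $2^{\Omega(n)}$, and every decision-DNNF for $\Phi^n_q$ or its negation has size $2^{\Omega(\sqrt n)}$.*

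*It is decidable, given $q$, which case holds.*

*Proof.* Part (a) follows from Theorem 3.6, and decidability from Proposition 3.4.

For (b), take an FBDD of size $s$ and make it complete in the standard way [Wegener, 2000]. That is, let $X_u$ be the set of tuples queried on some path before it reaches $u$, or the set of all tuples if $u$ is a sink. Insert dummy queries along the edges so that every path to $u$ queries exactly $X_u$. The result has $O(sn^r)$ nodes.

Give each node $u$ the label $(X_u,\rho_u)$, where $\rho_u$ is the function computed at $u$. For every world $D$ and every $\eta$, the computation path of $D$ is a $(1,\eta)$-run on $D$ outside $\emptyset$. By Lemma 4.3 there must be more than $2^{\eta n}$ labels, for some $\eta>0$ depending only on $q$. So $s=2^{\Omega(n)}$. Negation does not change FBDD size, and Theorem 2.2 gives the bound for decision-DNNFs. ∎

In case (b), any model counter whose trace is a decision-DNNF needs time $2^{\Omega(\sqrt n)}$ on the lineage. The FBDD bound cannot be improved in general, since the hard query $\exists x\exists y\,R(x)S(x,y)T(y)$ has FBDDs of size $2^{O(n)}$ that read $R$ first.

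The criterion is often simple to apply by hand. A *match* of a conjunctive query is the set of tuples obtained by substituting elements for its variables.

**Corollary 4.5.** *Let $p_1,\ldots,p_m$ be connected conjunctive queries over relations of positive arity, without constants or self-joins, such that no $p_i$ uses only relations that occur in a single other $p_j$. Suppose that the hypergraph formed by all their matches connects all tuples. If $g$ depends on all of its arguments, then $q=g(p_1,\ldots,p_m)$ requires FBDDs of size $2^{\Omega(n)}$.*

*Proof.* A match of $p_i$ satisfies no other $p_j$. Its proper subsets satisfy none of the queries and are therefore neutral. Suppose a block $(Z,B)$ contains a nonempty proper part $P$ of a match of $p_i$ and omits the rest. Let $Q$ be the rest together with disjoint matches, on new elements outside $Z$, of a set of other queries that makes $g$ sensitive to its $i$-th argument. Then $q(P\cup Q)\ne q(Q)$, so the block is not closed.

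A closed block would thus contain every match that it meets, and hence all tuples. This is impossible for a block, so $\mathcal T_q$ is hard. ∎

This includes the lower bound of Beame et al. [2014] for each fixed chain. For an example outside their family, let
$$p_1=\exists x\,U(x)R(x),\quad p_2=\exists x\exists y\,R(x)S(x,y),\quad p_3=\exists x\exists y\,S(x,y)T(y),\quad p_4=\exists y\,T(y)V(y).$$
The UCQ $p_1p_2\vee p_3p_4\vee p_1p_4$ becomes $q_V$ when $U$ and $V$ are set to true. Its probability is computable in polynomial time, because it is the disjoint union of $p_1p_4$, $p_1p_2\overline{p_4}$ and $\overline{p_1}p_3p_4$, each of which has linear-size OBDDs. By Corollary 4.5, it requires exponential-size FBDDs.

## 5 DNNFs for Dual Queries

The lineage of a UCQ is a small DNF and hence a small DNNF. This argument does not apply to its dual, obtained by exchanging $\exists$ with $\forall$ and $\wedge$ with $\vee$, whose SDD size was classified by Beame and Liew [2015]. As they observe, the dual is the negation of the query with the signs of the variables reversed. We therefore study $\neg f$ for a monotone Boolean $C$-query $f$.

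A *minterm* of $f$ is a minimal world on which $f=1$. The *rank* of $f$ is the largest rank of a tuple in a minterm, or 0 if there is no such tuple. We call $f$ *prime* if every world on which $f=0$ is neutral. Each minterm of a prime $f$ of positive rank contains the image of an active pattern and, by minimality, equals that image. So these minterms are connected and have at most $k$ tuples.

The *components* of a prime $f$ are the connected components of the hypergraph on all tuples whose edges are the minterms. A tuple of rank 0 forms a component by itself. A component is *wide* if it contains tuples $v,v'$ of positive rank with $\mathrm{el}(v)\cap\mathrm{el}(v')=\emptyset$.

The component $B$ of a tuple $v$ is a union of $(C\cup\mathrm{el}(v))$-orbits, so $f_v(D)=f(D\cap B)$ is a monotone $(C\cup\mathrm{el}(v))$-query. If $f$ has positive rank and $B$ is not wide, then $f_v$ has smaller rank than $f$.

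**Definition 5.1.** A monotone Boolean $C$-query $f$ is *co-easy* if it has rank 0 or one of the following holds:

1. $f$ is not prime, and $f^c$ is co-easy for every active pattern $c$.
2. $f$ is prime, it has no wide component, and $f_v$ is co-easy for every tuple $v$.

A tuple that cannot affect $f$ cannot affect $f^c$, so the rank of $f^c$ is at most that of $f$. The definition is therefore well founded by rank and number of active patterns.

**Lemma 5.2.** *If $f$ is prime and has a wide component $G$, then every DNNF for $\neg f$ over $[n]$ has size $2^{\Omega(n)}$.*

*Proof.* Let $v,v'$ witness that $G$ is wide. Given two copies of $v$, some copy of $v'$ shares no non-constant element with either, and so lies in the same component as both. Thus $G$ contains the $C$-orbit of $v$. Every permutation fixing $C$ therefore maps $G$ to itself, so $G$ is a union of $C$-orbits, all of positive rank.

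For each ordered pair $o,o'$ of these orbits, fix tuples $t\in o$ and $t'\in o'$ with $\mathrm{el}(t)\cap\mathrm{el}(t')=\emptyset$, and a chain of overlapping minterms from $t$ to $t'$. Let $\mathcal S$ be the finite set of nonempty proper subsets of the minterms in these chains. Since $f$ is prime, all members of $\mathcal S$ are neutral.

Set the tuples outside $G$ to 0, and cover the models of the resulting DNNF by balanced rectangles using Theorem 2.3. Say that a world *hits* a rectangle if no member of the rectangle contains it.

Consider a rectangle with side $X$. By balance, $X$ has density at least $1/3$ in some orbit $o\subseteq G$ and at most $2/3$ in some orbit $o'\subseteq G$. For the corresponding $t$ and $t'$, the pair $(\pi t,\pi t')$ is within total variation distance $O(1/n)$ of a pair of independent uniform tuples. So for large $n$, with probability at least $1/10$, we have $\pi t\in X$ and $\pi t'\notin X$.

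In that event, $X$ splits some minterm $w$ in the image of the chain. If one member of the rectangle contained $w\cap X$ and another contained $w\setminus X$, then some member would contain $w$, which is impossible. So one of the two parts hits the rectangle.

Thus Lemma 4.1 applies with $\gamma=1/(10|\mathcal S|)$. If there were at most $2^{\eta n}$ rectangles, some sum of members of $\mathcal S$ would hit them all. This sum is neutral, so it is a model of $\neg f$, yet it lies in no rectangle. ∎

**Theorem 5.3.** *Let $q$ be a UCQ. If $q$ is co-easy, then OR-FBDDs for the lineages of its dual can be constructed in polynomial time. Otherwise, every DNNF for the lineage of its dual over $[n]$ has size $2^{\Omega(n)}$. It is decidable which case holds.*

*Proof.* We prove the corresponding statements for $\neg f$ by induction along Definition 5.1. A query of rank 0 depends on a constant number of tuples.

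Suppose that $f$ is not prime. We claim that $f=\bigwedge_cf^c$, where $c$ ranges over the active patterns. Monotonicity gives $f\le f^c$. Conversely, let $f(D)=0$. If $D$ is not neutral, take an active $c\to D$, so that $f^c(D)=0$. If $D$ is neutral, take an active $c$ that maps to some non-neutral world on which $f=0$. Then $f^c(D)=f(c)=0$. This proves the claim, so one $\vee$ node combines OR-FBDDs for the functions $\neg f^c$ into one for $\neg f$.

Suppose that $f$ is prime with no wide component. Over $[n]$, the function $\neg f$ is a conjunction of $O(n^r)$ functions $\neg f_v$, one for each component. These use disjoint sets of variables, so their OR-FBDDs can be concatenated. This completes the upper bound.

For the lower bound, $f_v$ is a restriction of $f$, and $f^c$ over $[n]$ is a restriction of $f$ over $[n+kr]$. Restriction does not increase DNNF size. If $f$ is not co-easy, a bounded number of these steps leads to a prime query with a wide component, and Lemma 5.2 applies.

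For decidability, rank and primality can be computed from the table of $f$, since minterms have bounded size by the argument of Proposition 3.4. The relation of lying in a common minterm is invariant under taking copies, and there are finitely many pairs of tuples up to copies. Its transitive closure can therefore be computed by iteration, which identifies the components and shows whether one is wide. ∎

## 6 Discussion

Together with the results of Jha and Suciu [2013] and Beame and Liew [2015], Theorem 4.4 makes it decidable whether a UCQ compiles efficiently into each of OBDDs, SDDs, FBDDs and decision-DNNFs. In every case the size is either polynomial or exponential. The theorem also identifies what an adaptive variable order contributes: whenever a query has FBDDs of size $2^{o(n)}$, nested scans of closed blocks already achieve polynomial size.

Our criterion is recursive, and we have not tried to make the decision procedure efficient. Is there a syntactic description as simple as the absence of inversions for OBDDs? Can the best exponent of $n$ be computed for an easy query?

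The upper bound uses the identity $F^c(D)=F(D)$ for $c\to D$, which fails for queries with inequalities. We do not know whether the dichotomy extends to those queries, or to arbitrary universal sentences. A classification for deterministic DNNFs would also need further ideas, since the example after Corollary 4.5 is easy for them and hard for FBDDs.

## References

Beame, P., Li, J., Roy, S., and Suciu, D. (2013). Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*. arXiv:1309.6815.

Beame, P., Li, J., Roy, S., and Suciu, D. (2014). Model counting of query expressions: Limitations of propositional methods. In *ICDT*. arXiv:1312.4125.

Beame, P. and Liew, V. (2015). New limits for knowledge compilation and applications to exact model counting. In *UAI*. arXiv:1506.02639.

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. (2016). Knowledge compilation meets communication complexity. In *IJCAI*.

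Bova, S. and Szeider, S. (2017). Circuit treewidth, sentential decision, and query compilation. In *PODS*. arXiv:1701.04626.

Dalvi, N. and Suciu, D. (2012). The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM*, 59(6).

Huang, J. and Darwiche, A. (2007). The language of search. *Journal of Artificial Intelligence Research*, 29.

Jha, A. and Suciu, D. (2013). Knowledge compilation meets database theory: Compiling queries to decision diagrams. *Theory of Computing Systems*, 52(3).

Meng, Q., Pu, J., Niu, H., Wang, Y., Wang, Y., and Kuželka, O. (2026). On knowledge compilation for two-variable first-order logic. arXiv:2605.11796.

Mengel, S. and Vinall-Smeeth, H. (2026). New compilation lower bounds for lineages. arXiv:2612.18629.

Wegener, I. (2000). *Branching Programs and Binary Decision Diagrams*. SIAM.
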